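# ESTIMATION OF AN ADDITIVE COMPONENT WHEN THE ERROR VARIANCE VANISHES ON A GRAPH

Claude

*Autonomous unpublished manuscript*

Fan, Härdle and Mammen (1998) showed that the component $f$ of a regression function $f(X)+g(Z)$ can be estimated at the usual rate, with asymptotic variance inversely proportional to $E(\sigma^{-2}\mid X=x)$. If the conditional variance $\sigma^2$ has zeros, their ideal weight is unbounded and this expectation may be infinite. We find what replaces their theorem when $X$ is scalar and $\sigma$ is a continuous positive multiple of $|X-\phi(Z)|^\gamma$.

We assume a continuous positive design density on a cube. The function $\phi$ is smooth, and $\phi(Z)$ has a suitably continuous positive density near $x$; for $\gamma>1$ this must hold on the whole range of $X$, which must contain that of $\phi$. The components have $s$ and $d$ derivatives with $q<d\le s$, where $q$ is the continuous dimension of $Z$.

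(i) A weighted spline estimate, tuned to $s$, $d$ and $\gamma$, converges at rate $n^{-s/(2s+2-2\gamma)}$ for $1/2<\gamma<1$, at rate $(\log n/n)^{1/2}$ for $\gamma=1$ and at rate $n^{-1/2}$ for $\gamma>1$.

(ii) For normal errors its rate is optimal for every $\gamma>0$. For $\gamma\ne1/2$ it is asymptotically normal with the smallest variance compatible with its bias.

(iii) For normal errors, knowing $g$ up to a constant improves on these bounds exactly when $1/2\le\gamma<3/2$.

**1. Introduction.** This paper concerns the regression model

$$
Y=f(X)+g(Z)+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0,\qquad E(\varepsilon^2\mid X,Z)=\sigma^2(X,Z). \tag{1.1}
$$

The covariate $X$ is continuous and $p$-dimensional, and $Z=(X_2,X_3)$ has a continuous $q$-dimensional part and a discrete part. The intercept is included in $g$, and $Ef(X)=0$. The aim is to estimate $f$ at an interior point $x$ from $n$ independent observations.

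Let $\rho_1$ be the density of $X$. Fan, Härdle and Mammen (1998, Theorem 2) proved that marginal integration with an ideal weight has the bias of a local linear smoother in $X$ alone and the asymptotic variance

$$
\frac{\|K\|^2}{nh^pJ(x)},\qquad J(x)=\rho_1(x)E\{\sigma^{-2}(X,Z)\mid X=x\}. \tag{1.2}
$$

Here $K$ is the kernel and $h$ the bandwidth. A weighted smoother that is told $g$ has the same bias and variance. This is now called the oracle property.

The property has since been obtained for other methods by Linton (1997), Mammen, Linton and Nielsen (1999) and Horowitz, Klemelä and Mammen (2006). Wahl (2014) and van de Geer and Muro (2015) treat rough nuisance components, and Gregory, Mammen and Wahl (2021) treat many components. For recent work see Jirak, Meister and Rohde (2026) and Ferrere, Gamboa and Loubes (2026). Horowitz and Mammen (2004) and Efromovich (2013) study the efficient use of heteroscedasticity and are, after Fan, Härdle and Mammen, the closest to our subject. As far as we know, all efficiency results for additive components concern the case $J(x)<\infty$.

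Yet the ideal weight is proportional to $\sigma^{-2}$, so weighting should help most when $\sigma$ has zeros. Zeros occur, for example, when the error is an increment of a process between two dates $Z$ and $X$. The ideal weight is then not admissible in the theorem, and (1.2) may be zero. In that case the formula identifies neither the rate nor the cost of not knowing $g$.

We extend the theorem in two steps.

(i) For an arbitrary continuous $\sigma$, known or suitably estimated, we give an estimate whose variance is asymptotically at most (1.2), including when $J(x)=\infty$. The design density is continuous and positive on a cube, and $f$ and $g$ have $s>p/2$ and $d>q/2$ derivatives.

(ii) We analyze the case $p=1$, $q<d\le s$ and

$$
\sigma^2(u,z)=\omega(u,z)\,|u-\phi(z)|^{2\gamma}, \tag{1.3}
$$

where $\omega$ is continuous and positive, $\phi$ is smooth and $\phi(Z)$ satisfies the density assumption in Condition B of Section 6. Here $J(x)=\infty$ exactly when $\gamma\ge1/2$.

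The second step is the main contribution. For normal errors its conclusions are as follows.

| Exponent | Optimal rate | Best variance found | Oracle property |
|---|---|---|---|
| $\gamma<1/2$ | $n^{-s/(2s+1)}$ | yes, (1.2) | holds |
| $\gamma=1/2$ | $(n\log n)^{-s/(2s+1)}$ | no | fails, at least in the constant |
| $1/2<\gamma<1$ | $n^{-s/(2s+2-2\gamma)}$ | yes | fails by a power of $n$ |
| $\gamma=1$ | $(\log n/n)^{1/2}$ | yes | fails in the rate |
| $1<\gamma<3/2$ | $n^{-1/2}$ | yes | fails in the variance |
| $\gamma\ge3/2$ | $n^{-1/2}$ | yes | holds |

For $\gamma\le1$ optimality is in the minimax sense, and the best variance refers to estimates with the same bias. For $\gamma>1$ optimality is among regular estimates, with the design unknown. The oracle knows $g$ up to a constant. Our estimate uses $s$, $d$ and $\gamma$. If the standardized errors have bounded moments of all orders, it needs no knowledge of $\phi$, $\omega$ or the design density.

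The rates have the following explanation. Observations close to the graph $u=\phi(z)$ determine $f(\phi(z))+g(z)$ very accurately, but they do not separate the two summands. The hardest perturbations are therefore of the form $F(u)-F(\phi(z))$. Their Fisher information behaves like

$$
\iint\frac{\{F(u)-F(t)\}^2}{|u-t|^{2\gamma}}\,du\,dt,
$$

a squared Sobolev seminorm of order $\gamma-1/2$. It takes the place of the squared $L_2$-norm behind (1.2).

Several ingredients are borrowed. Smoothing an undersmoothed additive fit follows Horowitz, Klemelä and Mammen (2006). Estimated variance weights go back to Carroll (1982) and Robinson (1987), and one-dimensional least favorable families are used as in Donoho (1994). The quantity $R_n$ below is a continuous version of the effective resistance that gives least-squares variances on graphs [Barooah and Hespanha (2007)]. Gaïffas (2005) studies the related univariate problem of a design density that degenerates at a point.

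Section 2 defines the estimate and Section 3 states the results. Section 4 treats additive models with univariate components, and Section 5 gives an example. The conditions and all proofs are in Section 6.

**2. Estimation procedure.** Let $\mathcal H$ be the space of functions $m(u,z)=f(u)+g(z)$ with finite norm

$$
\|m\|_{\mathcal H}^2=\|f\|_{H^s}^2+\sum_{x_3}\|g(\cdot,x_3)\|_{H^d}^2 .
$$

Here $H^s$ and $H^d$ are Sobolev spaces on the unit cubes. In computing this norm, the constant is divided between $f$ and $g$ so that $\int f=0$.

We keep the weights finite by means of a floor $\tau=\tau_n\to0$. Put $\sigma_n^2=\sigma^2+\tau$, and let $\hat\sigma^2$ be $\sigma_n^2$ itself or an estimate of it. With $\lambda=1/(n\log n)$, let $\tilde m=\tilde f+\tilde g$ minimize

$$
\frac1n\sum_{i=1}^n\frac{\{Y_i-m(X_i,Z_i)\}^2}{\hat\sigma^2(X_i,Z_i)}+\lambda\|m\|_{\mathcal H}^2 \tag{2.1}
$$

over $\mathcal H$. With $K_h(t)=h^{-p}K(t/h)$, our estimate is

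$$
\hat f(x)=\int K_h(u-x)\tilde f(u)\,du-\frac1n\sum_{i=1}^n\tilde f(X_i). \tag{2.2}
$$

It is linear in the responses and involves no density estimate.

When $\sigma$ is unknown, we set aside a pilot sample of size $\lfloor n/\log n\rfloor$, which does not affect first-order asymptotics. For each value of $X_3$, divide $[0,1]^{p+q}$ into congruent cubes of side $b$. On each such cell put

$$
\hat\sigma^2=\tau+\text{the empirical variance of the pilot responses in the cell}, \tag{2.3}
$$

with $\hat\sigma^2=\tau$ on empty cells.

**3. Main results.** Write $\sigma_i=\sigma(X_i,Z_i)$, $\|K\|^2=\int K^2$ and

$$
b_h(x)=\int K_h(u-x)f(u)\,du-f(x)=O(h^s).
$$

For $s=2$ this equals $\frac12h^2\operatorname{tr}\{f''(x)\int tt^TK(t)\,dt\}+o(h^2)$, the bias in the theorem of Fan, Härdle and Mammen. For square integrable $m=f+g$, define

$$
\theta(m)=\int K_h(u-x)f(u)\,du-Ef(X),\qquad D(m)=E\frac{m^2(X,Z)}{\sigma_n^2(X,Z)},
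$$

$$
R_n=\sup\{\theta(m)^2:D(m)\le1\}. \tag{3.1}
$$

The value $\theta(m)$ does not depend on how the constant is divided. At the true regression function it equals $f(x)+b_h(x)$. The smoothness class $\mathcal M(L)$ is defined in Condition A.

THEOREM 1. *Under Condition* A,

$$
\hat f(x)-f(x)-b_h(x)=\sum_{i=1}^nw_i\varepsilon_i-\frac1n\sum_{i=1}^nf(X_i)+o_P\Big(\sqrt{(R_n+1)/n}\Big), \tag{3.2}
$$

*where the weights depend on the data only through the covariates and* $\hat\sigma$, *and*

$$
\sum_iw_i^2\sigma_i^2\le\{1+o_P(1)\}R_n/n,\qquad \max_iw_i^2\sigma_i^2=o_P(R_n/n). \tag{3.3}
$$

*These statements are uniform over* $\mathcal M(L)$.

THEOREM 2. *Under Condition* A, $\limsup h^pR_n\le\|K\|^2/J(x)$, *with* $1/\infty=0$. *If, in addition,* $J$ *is finite and continuous at* $x$ *and* $h\asymp n^{-1/(2s+p)}$, *then*

$$
\sqrt{nh^p}\,\{\hat f(x)-f(x)-b_h(x)\}\to N\{0,\|K\|^2/J(x)\}.
$$

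We now turn to (1.3). Let $\rho$ be the design density, and let $c$ be the density of the image of the measure $\{\rho(x,z)/\omega(x,z)\}\,dz$ under $\phi$. The number $c(x)$ takes over the role of $J(x)$. With $\mathcal FK(\xi)=\int e^{-i\xi t}K(t)\,dt$, put

$$
v_\gamma=
\begin{cases}
\dfrac{\Gamma(2\gamma)|\cos\pi\gamma|}{4\pi^2c(x)}\displaystyle\int|\mathcal FK(\xi)|^2|\xi|^{1-2\gamma}d\xi,& 1/2<\gamma<1,\\[2ex]
\dfrac1{4\pi^2s\,c(x)},&\gamma=1,\\[2ex]
\sup_F\{F(x)-EF(X)\}^2,&\gamma>1.
\end{cases} \tag{3.4}
$$

The supremum is over $F\in C^\infty[0,1]$ with $E[\{F(X)-F(\phi(Z))\}^2/\sigma^2(X,Z)]\le1$. Further, let

$$
R_n^*=
\begin{cases}
\|K\|^2/\{hJ(x)\},&\gamma<1/2,\\
\|K\|^2/\{4c(x)h\log(1/h)\},&\gamma=1/2,\\
v_\gamma h^{2\gamma-2},&1/2<\gamma<1,\\
v_1\log n,&\gamma=1,\\
v_\gamma,&\gamma>1.
\end{cases}
$$

For $\gamma\le1$ and the bandwidths of Condition B, $(R_n^*/n)^{1/2}$ has the order listed in Section 1, and $b_h(x)$ is at most of that order.

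THEOREM 3. *Assume Conditions* A *and* B.

(i) *If* $\gamma\le1$ *and* $\gamma\ne1/2$, *then*

$$
\sqrt{n/R_n^*}\,\{\hat f(x)-f(x)-b_h(x)\}\to N(0,1),
$$

*uniformly over* $\mathcal M(L)$. *For* $\gamma=1$ *the term* $b_h(x)$ *may be omitted.*

(ii) *If* $\gamma=1/2$, *then* $\hat f(x)-f(x)=O_P\{(n\log n)^{-s/(2s+1)}\}$, *uniformly over* $\mathcal M(L)$.

(iii) *If* $\gamma>1$, *then*

$$
\sqrt n\,\{\hat f(x)-f(x)\}\to N\{0,v_\gamma+Ef^2(X)\}.
$$

*Here* $0<v_\gamma<\infty$ *for* $\gamma<3/2$, *and* $v_\gamma=0$ *for* $\gamma\ge3/2$.

REMARK 1. In part (iii) the value of a nonparametric function at a point is estimated at the parametric rate. The term $Ef^2(X)$ is the cost of centering at the sample mean instead of the population mean.

The next lemma shows that the location of the zeros need not be known.

LEMMA 1. *Assume Condition* A(i)–(iii), *and suppose that the standardized errors have bounded conditional moments of all orders. Then* (2.3) *satisfies Condition* A(vi) *in each of the following cases:*

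(a) $\sigma^2$ *is Hölder continuous,* $\tau=1/\log n$ *and* $b\asymp n^{-1/(2p+2q)}$;

(b) *Condition* B *holds and* $b\asymp h^{3/2}$.

We next give the lower bounds. Let $\mathcal N$ denote a standard normal variable.

THEOREM 4. *Assume Conditions* A(i)–(iv) *and* B, *and let the errors be conditionally normal.*

(i) *Let* $\gamma\le1$, *and let* $T$ *range over all estimates, including those that use* $\rho$ *and* $\sigma$. *For each* $t>0$,

$$
\lim_{L\to\infty}\liminf_{n\to\infty}\inf_T\sup_{\mathcal M(L)}P\Big\{|T-f(x)-b_h(x)|>t\sqrt{R_n^*/n}\Big\}\ge P(|\mathcal N|>t). \tag{3.5}
$$

*For* $\gamma=1$ *this holds for each fixed* $L>0$ *and without* $b_h(x)$. *Moreover, for all* $\gamma\le1$ *and* $L>0$ *there is a* $t>0$ *with*

$$
\liminf_{n\to\infty}\inf_T\sup_{\mathcal M(L)}P\Big\{|T-f(x)|>t\sqrt{R_n^*/n}\Big\}>0. \tag{3.6}
$$

(ii) *Let* $\gamma>1$. *If* $f$, $g$ *and* $\rho$ *are unknown, every regular estimate of* $f(x)$ *has asymptotic variance at least* $v_\gamma+Ef^2(X)$.

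REMARK 2. For $\gamma=1$, Theorems 3 and 4 give the exact minimax constant for $f(x)$ itself. It depends on $s$, but not on $L$ or $K$. For $\gamma=1/2$ our upper and lower bounds agree only in order.

Finally, consider an oracle who knows $\sigma$ and knows $g$ up to an additive constant.

THEOREM 5. *Make the assumptions of Theorem* 4. *If* $\gamma<1/2$ *or* $\gamma\ge3/2$, *its lower bounds also hold for the oracle. If* $1/2\le\gamma<3/2$, *they do not: the oracle has an estimate satisfying* (3.2) *and* (3.3) *with* $R_n$ *replaced by a sequence* $R_n^o$ *such that*

$$
\limsup\frac{R_n^o}{R_n^*}\le\frac4{2s+1}<1\quad(\gamma=1/2),\qquad \frac{R_n^o}{R_n^*}\to0\quad(1/2<\gamma<3/2).
$$

*For* $1/2<\gamma<1$ *the oracle can estimate* $f(x)$ *with error* $O_P(n^{-s\gamma/(s+\gamma)}+n^{-1/2})$.

REMARK 3. The last rate is smaller than $n^{-s/(2s+2-2\gamma)}$ by a power of $n$, because $(s-\gamma)(2\gamma-1)>0$. Thus the oracle property can fail with independent uniform covariates and equally smooth components. Its return at $\gamma=3/2$ means that the centering error, which the oracle shares, dominates. We make no claim about the optimal rate for differences $f(x)-f(x')$ in that range.

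**4. Applications to special models.**

4.1. *Bivariate additive model.* Let $Z$ be scalar and continuous. The restriction $d\le s$ can then be removed from the rate statement. When $g$ is smoother than $f$, the zeros of $\sigma$ transfer some of this smoothness to the estimation of $f$.

THEOREM 6. *Let* $p=q=1$, *with no discrete covariate, and assume Condition* A(i)–(iii) *with* $s,d\ge2$ *and conditionally normal errors. Put* $\bar s=\max(s,d)$. *Suppose that* $\sigma$ *is known and has the form* (1.3), *where* $1/2<\gamma<1$, $\omega$ *is continuous and positive, and* $\phi$ *is a* $C^{\bar s}$ *diffeomorphism of* $[0,1]$. *Then the minimax rate, in probability, for* $f(x)$ *over* $\mathcal M(L)$ *is*

$$
\max\big\{n^{-s\gamma/(s+\gamma)},\ n^{-\bar s/(2\bar s+2-2\gamma)}\big\}. \tag{4.1}
$$

4.2. *Additive model with several components.* Suppose that $g$ is a sum of univariate functions of $q$ continuous covariates, and restrict $\mathcal H$ and $\mathcal M(L)$ accordingly. Let $\sigma$ be known and let $\phi$ depend on only one of these covariates. Then Theorems 1–5 hold with $q$ replaced by 1 in the smoothness requirements of Conditions A and B.

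Indeed, those requirements enter the upper bounds only through (6.2) below, which can now be applied to each component separately. The functions $F(u)-F(\phi(z))$ used in the lower bounds remain additive. In particular, two derivatives suffice for any fixed number of components.

**5. An example.** Errors whose variance grows with the distance between two dates are familiar from repeat-sales price indices [Case and Shiller (1989)]. For a stylized version, let $X$ and $Z$ be independent and uniform on $[0,1]$, and let

$$
Y=f(X)+g(Z)+B(X)-B(Z).
$$

Here $B$ is an independent fractional Brownian motion with Hurst index $\gamma\in(0,1]$, drawn anew for each observation. Then $\sigma^2(u,z)=|u-z|^{2\gamma}$ and $c(x)=1$. Take $s=d=2$.

Marginal integration with a fixed bounded weight has rate $n^{-2/5}$ for every $\gamma$. This is optimal for $\gamma<1/2$. For Brownian motion the optimal rate is $(n\log n)^{-2/5}$, and for $1/2<\gamma<1$ it is $n^{-1/(3-\gamma)}$. At $\gamma=3/4$, for instance, it is $n^{-4/9}$, while the oracle achieves $n^{-1/2}$.

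The case $\gamma=1$ is a random slope model. There

$$
\sqrt{n/\log n}\,\{\hat f(x)-f(x)\}\to N\{0,1/(8\pi^2)\},
$$

and the constant cannot be improved uniformly over $\mathcal M(L)$.

**6. Conditions and proofs.** Let $\mathcal Z$ be the product of $[0,1]^q$, $q\ge1$, and a finite set. We write $dz$ for the uniform probability measure on $\mathcal Z$.

CONDITION A. (i) $(X,Z)$ has a continuous positive density $\rho$ on $[0,1]^p\times\mathcal Z$, and $x\in(0,1)^p$.

(ii) The integers $s$ and $d$ satisfy $\alpha=\max(p/s,q/d)<2$. The regression function belongs to $\mathcal M(L)$. This means that $Ef(X)=0$, and that the derivatives of $f$ of orders $0,\dots,s$ and those of $g$ in $x_2$ of orders $0,\dots,d$ are continuous and bounded by $L$.

(iii) $\varepsilon=\sigma(X,Z)e$, where $\sigma\ge0$ is continuous. Given $(X,Z)$, the standardized error $e$ has mean 0, variance 1 and a bounded absolute moment of some order greater than 2.

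(iv) $K$ is bounded, is supported in the unit ball and has integral 1. Its moments of orders $1,\dots,s-1$ vanish.

(v) $h\to0$, $\tau\to0$, and $\tau\ge n^{-\kappa}$ for some $\kappa<1-\alpha/2$ and all large $n$.

(vi) $\hat\sigma^2$ is positive and independent of the sample, and $\sup|\hat\sigma^2/\sigma_n^2-1|\to0$ in probability, uniformly over $\mathcal M(L)$.

CONDITION B. (i) $p=1$ and $q<d\le s$.

(ii) Equation (1.3) holds with $\gamma>0$ and $\omega$ continuous and positive. The function $\phi$ has $d$ continuous derivatives in $x_2$.

(iii) Let $\nu(dz)=\{\rho(x,z)/\omega(x,z)\}\,dz$. On a compact interval $I\subset[0,1]$ with $x$ in its interior, the image of $\nu$ under $\phi$ has a continuous positive density $c$. If $\gamma>1$, then $I=[0,1]\supset\phi(\mathcal Z)$.

(iv) $\tau=h^{2\min(\gamma,1)}/\log n$, and

$$
h\asymp
\begin{cases}
n^{-1/(2s+1)},&\gamma<1/2,\\
(n\log n)^{-1/(2s+1)},&\gamma=1/2,\\
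n^{-1/(2s+2-2\gamma)},&1/2<\gamma\le1,\\
n^{-1/(2s)}/\log n,&\gamma>1.
\end{cases}
$$

Condition B implies A(v), since $\tau$ is at least of order $n^{-1/s}(\log n)^{-3}$ and $1/s\le1/2<1-\alpha/2$.

Below, $C$ denotes constants that do not depend on $n$. A subscript $i$ on a function means evaluation at $(X_i,Z_i)$. We write $\|m\|_*$ for the least $L$ with $m\in\mathcal M(L)$, so that $\|m\|_{\mathcal H}\le C\|m\|_*$. Since $\rho$ is bounded below and $\sigma_n$ is bounded above,

$$
\int f^2+\int g^2=\iint m^2\le C\,D(m)\qquad\text{whenever }m=f+g\text{ and }\int f=0. \tag{6.1}
$$

PROOF OF THEOREM 1. Introduce two Hilbert norms on $\mathcal H$:

$$
\|m\|_\lambda^2=D(m)+\lambda\|m\|_{\mathcal H}^2,\qquad \|m\|_n^2=\frac1n\sum_i\frac{m_i^2}{\hat\sigma_i^2}+\lambda\|m\|_{\mathcal H}^2 .
$$

For $d>q/2$ we have the interpolation inequality $\|g\|_\infty\le C\|g\|_2^{1-q/(2d)}\|g\|_{H^d}^{q/(2d)}$ [Adams and Fournier (2003), Chapter 5]. Together with its analogue for $f$ and (6.1), it gives

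$$
\|f\|_\infty^2+\|g\|_\infty^2\le C\lambda^{-\alpha/2}\|m\|_\lambda^2\qquad\text{when }\int f=0. \tag{6.2}
$$

Let $V_i$ represent the functional $m\mapsto m_i/\sigma_{n,i}$ in $(\mathcal H,\|\cdot\|_\lambda)$. The $V_i$ are i.i.d., $\|E(V_i\otimes V_i)\|\le1$, and $\|V_i\|_\lambda^2\le B_n=C\lambda^{-\alpha/2}/\tau$. For such vectors, Lemma 1 of Oliveira (2010) yields

$$
P\Big\{\Big\|\frac1n\sum_iV_i\otimes V_i-E(V_1\otimes V_1)\Big\|>t\Big\}\le(2n)^2\exp\Big(-\frac{nt^2}{24B_n}\Big),\qquad0<t\le1.
$$

The bound does not involve the dimension, so it extends to a separable Hilbert space by finite-dimensional projection. By A(v), $B_n\log n/n\to0$. Using also A(vi), we obtain, uniformly in $m\in\mathcal H$,

$$
\frac1n\sum_i\frac{m_i^2}{\sigma_{n,i}^2}=D(m)+o_P(1)\|m\|_\lambda^2,\qquad \|m\|_n^2=\{1+o_P(1)\}\|m\|_\lambda^2. \tag{6.3}
$$

Let $\chi$ be a continuous linear functional on $\mathcal H$, possibly depending on the covariates. Let $r$ represent it for $\|\cdot\|_n$, and put $w_i=r_i/(n\hat\sigma_i^2)$. Then

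$$
\chi(m)=\sum_iw_im_i+\lambda\langle r,m\rangle_{\mathcal H},\qquad |\lambda\langle r,m\rangle_{\mathcal H}|\le\sqrt\lambda\,\|r\|_n\|m\|_{\mathcal H}. \tag{6.4}
$$

The normal equations of (2.1) give $\chi(\tilde m)=\sum_iw_iY_i$. Since $n\lambda\to0$, the true regression function $m$ satisfies

$$
\chi(\tilde m-m)=\sum_iw_i\varepsilon_i+o(n^{-1/2})\|r\|_n,\qquad \sum_iw_i^2\hat\sigma_i^2\le\|r\|_n^2/n. \tag{6.5}
$$

Now $\hat f(x)=\theta(\tilde m)-\Delta(\tilde m)$, where $\Delta(m)=n^{-1}\sum_if(X_i)-Ef(X)$. The functional $\Delta$ is an average of centered i.i.d. functionals. By (6.2), its squared dual norm for $\|\cdot\|_\lambda$ has expectation at most $C\lambda^{-\alpha/2}/n\to0$. Hence (6.3) and (6.5) give $\Delta(\tilde m-m)=o_P(n^{-1/2})$.

For $\chi=\theta$, (6.3) gives $\|r\|_n^2\le\{1+o_P(1)\}R_n$. Thus (6.5) proves (3.2) and the first part of (3.3). The second part follows from

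$$
\max_iw_i^2\sigma_i^2\le\{1+o_P(1)\}B_n\|r\|_\lambda^2/n^2 .\qquad\square
$$

The limit laws and the lower bounds use the same test functions. Call a positive sequence $a_n$ *attainable* if, for every $\eta>0$, there are functions $\psi_n\in\mathcal H$ such that, for large $n$,

$$
E(\psi_n^2/\sigma^2)\le1,\qquad\theta(\psi_n)^2\ge(1-\eta)a_n,\qquad\|\psi_n\|_*=O(\sqrt n). \tag{6.6}
$$

Here $0/0=0$, and the last constant may depend on $\eta$.

LEMMA 2. *Assume Condition* A. *If* $a_n$ *is attainable and* $R_n\le\{1+o(1)\}a_n$, *then the conditional law of* $\sqrt{n/a_n}\sum_iw_i\varepsilon_i$, *given the covariates and* $\hat\sigma$, *converges in probability to* $N(0,1)$.

PROOF. Let $\eta$ in (6.6) tend to zero so slowly that $\lambda\|\psi_n\|_{\mathcal H}^2\to0$. We have $D(\psi_n)\ge\theta(\psi_n)^2/R_n\ge1-o(1)$, and hence $E\{\psi_n^2(\sigma^{-2}-\sigma_n^{-2})\}\to0$. Markov's inequality and (6.3) give

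$$
n^{-1}\sum_i\psi_{n,i}^2/\sigma_i^2\le1+o_P(1).
$$

By (6.4), $\sum_iw_i\psi_{n,i}=\theta(\psi_n)+o_P(\sqrt{a_n})$. The Cauchy–Schwarz inequality now yields $\sum_iw_i^2\sigma_i^2\ge\{1-o_P(1)\}a_n/n$. The reverse inequality and Lyapunov's condition follow from (3.3) and A(iii). $\square$

PROOF OF THEOREM 2. We use the ideal weight of Fan, Härdle and Mammen with a fixed floor $\tau_0>0$. Put $W=\rho/(\sigma^2+\tau_0)$ and $J_0=\int W(x,z)\,dz$. If $\int f=0$, then

$$
\theta(m)=\frac1{J_0}\iint K_h(u-x)W(x,z)m(u,z)\,du\,dz-\frac1{J_0}\int W(x,z)g(z)\,dz-Ef(X).
$$

By (6.1), the last two terms are $O\{D(m)^{1/2}\}$. Once $\tau\le\tau_0$, the square of the first term is at most

$$
\frac{D(m)}{J_0^2}\iint K_h^2(u-x)\frac{W^2(x,z)}{W(u,z)}\,du\,dz=\{1+o(1)\}\frac{\|K\|^2D(m)}{h^pJ_0}.
$$

Thus $\limsup h^pR_n\le\|K\|^2/J_0$. As $\tau_0\downarrow0$, $J_0\uparrow J(x)$, which proves the first assertion.

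For the second, take $\psi(u,z)=F\{(u-x)/h\}$ with $F\in C_c^\infty$. Then

$$
E(\psi^2/\sigma^2)\sim h^pJ(x)\int F^2,\qquad\theta(\psi)\to\int KF,\qquad\|\psi\|_*=O(h^{-s}).
$$

Choose $F$ close to $K$ in $L_2$ and normalize. This shows that $\|K\|^2/\{h^pJ(x)\}$ is attainable, and Theorem 1 and Lemma 2 complete the proof. $\square$

For Theorem 3 we compare $D$ with a translation invariant form. Define $\ell$ by $\ell^{2\gamma}=\tau/\min\omega$. For $\delta>0$ put

$$
k(y)=\frac{1\{|y|\le\delta\}}{|y|^{2\gamma}+\ell^{2\gamma}},\qquad M=\int k,\qquad\Lambda(\xi)=M-\frac{\{\mathcal Fk(\xi)\}^2}M .
$$

LEMMA 3. *Assume* A(i) *and* B(i)–(iii), *and let* $1/2\le\gamma<3/2$ *and* $\eta>0$. *There are a* $\delta>0$ *and a neighborhood* $U$ *of* $x$ *with the following property. For all* $\tau\in(0,1]$, *all* $m=f+g$ *with* $\int f=0$, *and all* $Q\in L_2$ *supported in* $U$,

$$
\Big(\int Qf\Big)^2\le\frac{(1+\eta)D(m)}{2\pi c(x)}\int\frac{|\mathcal FQ(\xi)|^2}{\Lambda(\xi)+\delta}\,d\xi. \tag{6.7}
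$$

PROOF. Let $-G(t)$ be the conditional mean of $g$ given $\phi=t$, under $\nu$. Put $I_a=[x-a,x+a]\subset I$. We have $\sigma_n^{-2}(u,z)\ge k(u-\phi(z))/\omega(u,z)$. Continuity of $\rho/\omega$ and of $c$, together with Jensen's inequality, gives

$$
\iint_{I_a^2}\{f(u)-G(t)\}^2k(u-t)\,du\,dt\le(1+\eta/2)D(m)/c(x)
$$

for a sufficiently small $a$ that does not depend on $\delta$ or $\tau$. Also $\int_{I_a}(f^2+G^2)\le CD(m)$, by (6.1).

Set $f$ and $G$ equal to zero outside $I_a$. Let $\zeta$ be Lipschitz, with values in $[0,1]$ and support in $I_{a/2}$, and equal to 1 on $U=I_{a/4}$. Take $\delta<a/2$ and write

$$
\zeta(u)f(u)-\zeta(t)G(t)=\zeta(u)\{f(u)-G(t)\}+\{\zeta(u)-\zeta(t)\}G(t).
$$

With respect to the measure $k(u-t)\,du\,dt$, the first term is supported in $I_a^2$. The second has squared norm at most $C\delta^{3-2\gamma}D(m)$, where $C$ does not depend on $\delta$. Hence, for small $\delta$,

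$$
\iint_{\mathbb R^2}\{\zeta f(u)-\zeta G(t)\}^2k(u-t)\,du\,dt+\delta\int(\zeta f)^2\le(1+\eta)D(m)/c(x).
$$

Put $\Phi_1=\mathcal F(\zeta f)$ and $\Phi_2=\mathcal F(\zeta G)$. By Plancherel's theorem, the double integral equals

$$
\frac1{2\pi}\int\big\{M|\Phi_1|^2+M|\Phi_2|^2-2(\mathcal Fk)\operatorname{Re}(\Phi_1\overline{\Phi_2})\big\}\ge\frac1{2\pi}\int\Lambda|\Phi_1|^2,
$$

where we have minimized over $\Phi_2$. Since $\int Qf=\int Q\zeta f$, the Cauchy–Schwarz inequality gives (6.7). $\square$

PROOF OF THEOREM 3. Let $\gamma<1/2$. For $u$ near $x$, the integrands in $J(u)=\int(\rho/\omega)(u,z)|u-\phi(z)|^{-2\gamma}dz$ are bounded in $L_r$ for some $r>1$, by B(iii). They converge almost everywhere as $u\to x$. Thus $J$ is finite and continuous at $x$, and Theorem 2 applies. From now on, $\gamma\ge1/2$.

*Step 1: The function $\Lambda$.* Put $S(\xi)=\int(1-\cos\xi y)k(y)\,dy$, so that $\Lambda=S(2-S/M)$. The density $k/M$ is a mixture of centered uniform densities, and $\sin t/t\ge-1/4$. Therefore $S\le5M/4$ and $\Lambda\ge3S/4$.

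Let $1/2<\gamma<3/2$. If $2/\delta\le|\xi|\le1/\ell$, integration over $1/|\xi|\le y\le2/|\xi|$ gives $S(\xi)\ge|\xi|^{2\gamma-1}/C$. If $|\xi|>1/\ell$, integration over $0\le y\le\ell$ gives $S(\xi)\ge\ell^{1-2\gamma}/C$. Hence, for large $n$ and all $\xi$,

$$
\{\Lambda(\xi)+\delta\}^{-1}\le C\{(1+|\xi|)^{1-2\gamma}+\ell^{2\gamma-1}\}. \tag{6.8}
$$

Define

$$
A_\gamma=2\int_{\mathbb R}\frac{1-\cos y}{|y|^{2\gamma}}\,dy=\frac{2\pi}{\Gamma(2\gamma)|\cos\pi\gamma|}.
$$

If $|\xi|\to\infty$ and $\ell|\xi|\to0$, a change of variable shows that $S(\xi)\sim\frac12A_\gamma|\xi|^{2\gamma-1}$. Since $M\ge\ell^{1-2\gamma}$, also $S/M\to0$. Thus

$$
\Lambda(\xi)\sim A_\gamma|\xi|^{2\gamma-1}\qquad\text{as }|\xi|\to\infty,\ \ell|\xi|\to0. \tag{6.9}
$$

*Step 2: Upper bounds for $1/2\le\gamma\le1$.* Here $\ell/h\to0$. By Lemma 3 and (6.1),

$$
R_n^{1/2}\le\Big\{\frac{(1+\eta)\Sigma_n}{2\pi c(x)}\Big\}^{1/2}+C,\qquad\Sigma_n=\int\frac{|\mathcal FK(h\xi)|^2}{\Lambda(\xi)+\delta}\,d\xi .
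$$

For $1/2<\gamma<1$, substitute $t=h\xi$. By (6.8), the integrand of $h^{2-2\gamma}\Sigma_n$ is bounded by the integrable function $C|\mathcal FK(t)|^2(|t|^{1-2\gamma}+1)$. By (6.9),

$$
h^{2-2\gamma}\Sigma_n\to A_\gamma^{-1}\int|\mathcal FK(t)|^2|t|^{1-2\gamma}dt .
$$

For $\gamma=1$, fix a large $\xi_0$. By (6.8), the ranges $|\xi|\le\xi_0$ and $|\xi|\ge1/h$ contribute $O(1)$. Between them, $\Lambda(\xi)\ge2\pi(1-\eta)|\xi|$ and $|\mathcal FK(h\xi)|^2\le1+Ch|\xi|$. Hence

$$
\Sigma_n\le\frac{\log(1/h)}{\pi(1-\eta)}+O(1).
$$

Since $\eta$ is arbitrary, $R_n\le\{1+o(1)\}R_n^*$ in both cases.

For $\gamma=1/2$ and $|\xi|\ge h^{-1/2}$,

$$
S(\xi)\ge\int_{\sqrt h}^\delta\frac{1-\cos\xi y}y\,dy\ge\tfrac12\log(1/h)-C.
$$

Thus $\Sigma_n\le Ch^{-1/2}+C/\{h\log(1/h)\}$, and Theorem 1 proves part (ii).

*Step 3: $R_n^*$ is attainable for $1/2\le\gamma\le1$.* Take $\psi(u,z)=\Psi(u)-\Psi(\phi(z))$. For small $a$, the region where both $u$ and $\phi(z)$ lie in $I_a$ contributes to $E(\psi^2/\sigma^2)$ at most

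$$
(1+\eta)c(x)\iint_{I_a^2}\frac{\{\Psi(u)-\Psi(t)\}^2}{|u-t|^{2\gamma}}\,du\,dt. \tag{6.10}
$$

For $\gamma>1/2$, the same double integral over $\mathbb R^2$ equals

$$
\mathcal E(\Psi)=\frac{A_\gamma}{2\pi}\int|\xi|^{2\gamma-1}|\mathcal F\Psi(\xi)|^2d\xi .
$$

For $\gamma<1$, choose $\Psi(u)=F\{(u-x)/h\}$ with $F\in C_c^\infty$. Then $\theta(\psi)\to\int KF$, and $\|\psi\|_*=O(h^{-s})$ because $d\le s$. Outside the region above, $\psi\ne0$ only if one of $u,\phi(z)$ is within $O(h)$ of $x$ and the other lies outside $I_a$. This part contributes $O(h)$.

If $\gamma>1/2$, it follows that

$$
E(\psi^2/\sigma^2)\le\{1+o(1)\}c(x)h^{2-2\gamma}\mathcal E(F).
$$

The Fourier transforms of $C_c^\infty$ functions are dense in the Schwartz space, and hence in $L_2(|\xi|^{2\gamma-1}d\xi)$. Therefore $\sup_F(\int KF)^2/\mathcal E(F)=c(x)v_\gamma$. After normalization, $\|\psi\|_*=O(h^{-s-1+\gamma})=O(\sqrt n)$, and (6.6) holds.

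If $\gamma=1/2$, the double integral in (6.10) equals $4h\log(1/h)\int F^2+O(h)$. Taking $F$ close to $K$ and normalizing again gives (6.6).

For $\gamma=1$, choose

$$
\Psi(u)=\frac12\log\frac{(u-x)^2+1}{(u-x)^2+h^2},\qquad|\mathcal F\Psi(\xi)|=\pi\,\frac{e^{-h|\xi|}-e^{-|\xi|}}{|\xi|}.
$$

Then $\mathcal E(\Psi)=2\pi^2\log(1/h)+O(1)$, $\theta(\psi)=\log(1/h)+O(1)$ and $\|\psi\|_*=O(h^{-s})$. Outside the region of (6.10) there are two possibilities. If both $u$ and $\phi(z)$ lie outside $I_{a/2}$, then $\psi^2/\sigma^2$ is bounded, since $\Psi$ is Lipschitz there uniformly in $h$. Otherwise $|u-\phi(z)|\ge a/2$, and $\psi^2/\sigma^2\le C\{\Psi^2(u)+\Psi^2(\phi(z))\}$, which has bounded expectation. Hence

$$
E(\psi^2/\sigma^2)\le\{1+o(1)\}2\pi^2c(x)\log(1/h).
$$

Normalization gives (6.6), in this case with $\|\psi_n\|_*=o(\sqrt n)$.

Part (i) now follows from Theorem 1 and Lemma 2, because $R_n^*\to\infty$. For $\gamma=1$, the bias $b_h(x)=O(n^{-1/2})$ is negligible.

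*Step 4: The case $\gamma>1$.* We first describe the square integrable $m=f+g$ with $E(m^2/\sigma^2)\le1$. For almost every $z$,

$$
\int\{f(u)+g(z)\}^2|u-\phi(z)|^{-2\gamma}du<\infty,
$$

and $\phi(z)$ is a Lebesgue point of $f$. This forces $g(z)=-f(\phi(z))$. By B(iii), $E(m^2/\sigma^2)$ is then comparable with

$$
\int_0^1\!\!\int_0^1\{f(u)-f(t)\}^2|u-t|^{-2\gamma}\,du\,dt .
$$

For $\gamma<3/2$, this is the squared seminorm of $H^{\gamma-1/2}(0,1)$. That space is continuously embedded in $C[0,1]$, and $C^\infty[0,1]$ is dense in it [Di Nezza, Palatucci and Valdinoci (2012), Sections 5 and 8]. Thus $v_\gamma<\infty$, and a multiple of $(u-x)^2$ shows that $v_\gamma>0$. For $\gamma\ge3/2$, the integral is finite only for constant $f$ [Brezis (2002)], so $v_\gamma=0$. In both cases $f$ has a continuous version, and

$$
\{f(x)-Ef(X)\}^2\le v_\gamma. \tag{6.11}
$$

Now take any $m_n=f_n+g_n$ with $\int f_n=0$ and $D(m_n)\le1$. By (6.1), every subsequence has a further subsequence along which $f_n$ and $g_n$ converge weakly in $L_2$, say to $f_0$ and $g_0$. Weak lower semicontinuity gives $E\{(f_0+g_0)^2/(\sigma^2+\tau_0)\}\le1$ for every $\tau_0>0$. By monotone convergence, $f_0$ satisfies (6.11).

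Put $\gamma_0=\min(\gamma,5/4)$. Since $|u-\phi(z)|\le1$, replacing $\gamma$ by $\gamma_0$ can only decrease $D$. We may therefore use (6.7) and (6.8) with $\gamma_0$. For small fixed $h'$, they bound $\{\int(K_h-K_{h'})(u-x)f_n(u)\,du\}^2$ by

$$
C\int|\mathcal FK(h\xi)-\mathcal FK(h'\xi)|^2(1+|\xi|)^{1-2\gamma_0}d\xi+C\tau^{1-1/(2\gamma_0)}\Big(\frac1h+\frac1{h'}\Big).
$$

The last term tends to zero, since $\tau^{1/2}=o(h)$. The first tends to zero as $n\to\infty$ and then $h'\to0$, by dominated convergence. With the weak convergence of $f_n$ and the continuity of $f_0$, this gives $\theta(m_n)\to f_0(x)-Ef_0(X)$ along the subsequence. Hence $\limsup R_n\le v_\gamma$.

If $v_\gamma>0$, the fixed functions $F(u)-F(\phi(z))$ in its definition show that it is attainable, and Lemma 2 applies. If $v_\gamma=0$, the first sum in (3.2) is $o_P(n^{-1/2})$. The second sum depends only on the covariates, so the two sums are asymptotically independent. Finally, $b_h(x)=o(n^{-1/2})$. This proves part (iii). $\square$

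PROOF OF LEMMA 1. In both cases $nb^{p+q}\ge n^{1/5}$ for large $n$; in case (b) this uses $1+q\le s$. By Chernoff's bound, with probability tending to 1 every cell contains $N\ge n^{1/6}$ pilot observations.

Condition on the pilot covariates, and let $\bar\sigma$ be the maximum of $\sigma$ on a cell. Apply the Marcinkiewicz–Zygmund inequality with a sufficiently high moment, and take a union bound over the $O(n)$ cells. With probability tending to 1, in every cell

$$
\Big|N^{-1}\sum\varepsilon_i\Big|\le N^{-1/4}\bar\sigma,\qquad\Big|N^{-1}\sum(\varepsilon_i^2-\sigma_i^2)\Big|\le N^{-1/4}\bar\sigma^2 .
$$

The regression function is Lipschitz, so the empirical standard deviations of the responses and of the errors differ by at most $Cb=o(\tau^{1/2})$.

It remains to show that the oscillation of $\sigma^2$ on a cell is uniformly $o(\inf\sigma_n^2)$, the infimum being over that cell. In case (a) this is immediate. In case (b), $|u-\phi(z)|$ varies by $O(b)$ on a cell. If it exceeds $h^{5/4}$ somewhere on the cell, the relative oscillation of $\sigma^2$ tends to zero. Otherwise $\sigma^2\le Ch^{5\gamma/2}=o(\tau)$ throughout the cell. $\square$

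PROOF OF THEOREM 4. (i) The proofs of Theorems 2 and 3 show that $R_n^*$ is attainable. Take $\psi_n$ from (6.6), and consider the regression functions $\vartheta\psi_n/\sqrt n$ with prior $\vartheta\sim N(0,\beta^2)$. The target $f(x)+b_h(x)$ equals $\vartheta\theta(\psi_n)/\sqrt n$.

The posterior of $\vartheta$ is normal with precision $\mathcal I+\beta^{-2}$, where $\mathcal I=n^{-1}\sum_i\psi_{n,i}^2/\sigma_i^2$ and $E\mathcal I\le1$. Put $t'=t/\sqrt{1-\eta}$. The function $y\mapsto P(|\mathcal N|>t'\sqrt y)$ is convex and decreasing. By Jensen's inequality, the Bayes probability of the event in (3.5) is therefore at least

$$
P\big(|\mathcal N|>t'\sqrt{1+\beta^{-2}}\big).
$$

The values $|\vartheta|>\beta^2$ have prior probability $P(|\mathcal N|>\beta)$. All other values give regression functions in $\mathcal M(L)$, if $L$ is large enough. Letting $\beta\to\infty$ and $\eta\to0$ proves (3.5). For $\gamma=1$ any $L>0$ suffices, since $\|\psi_n\|_*=o(\sqrt n)$, and the bias is uniformly negligible.

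For (3.6) with $\gamma<1$, construct $\psi_n$ in the same way from any $F\in C_c^\infty$ with $F(0)=1$. Its centered first component at $x$ is of exact order $\sqrt{R_n^*}$. For small fixed $\vartheta$, the regression functions $0$ and $\vartheta\psi_n/\sqrt n$ both lie in $\mathcal M(L)$. The Kullback–Leibler divergence between the two sample laws is at most $\vartheta^2/2$, and the two-point bound gives (3.6).

(ii) If $\gamma<3/2$, take $\psi=F(u)-F(\phi(z))$ with $F$ smooth and $E(\psi^2/\sigma^2)=1$, and put $a=F(x)-EF(X)$. If $\gamma\ge3/2$, put $a=0$ and $\psi=0$. Consider the submodel with design density $\rho(u,z)\{1-\vartheta f(u)\}$ and regression function $f+g+\vartheta a\psi$.

This submodel is locally asymptotically normal, with score $a\psi\varepsilon/\sigma^2-f(X)$ and information $a^2+Ef^2(X)$. The derivative at $\vartheta=0$ of the centered first component at $x$ is also $a^2+Ef^2(X)$. By the convolution theorem [van der Vaart (1998), Chapter 8], the asymptotic variance of a regular estimate is at least the squared derivative divided by the information. Taking the supremum over $F$ proves the claim.

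The estimate (2.2) is itself regular in these submodels. The bounds on the weights persist by contiguity, and $\theta-\Delta$ depends neither on $\rho$ nor on the division of the constant. $\square$

The last two theorems use an interpolation estimate.

LEMMA 4. *Assume* A(i), A(iii), B(ii) *and* B(iii), *with* $p=1$, $1/2<\gamma<1$ *and* $\phi$ *known. Suppose that*

$$
Y_i'=H(X_i)+\varepsilon_i+O(|X_i-\phi(Z_i)|),
$$

*where* $H$ *has bounded derivatives up to order* $s$. *Then* $H(x)$ *can be estimated from the* $(X_i,Z_i,Y_i')$ *with error* $O_P(n^{-s\gamma/(s+\gamma)})$.

PROOF. Put $h_0=n^{-\gamma/(s+\gamma)}$, so that $h_0^s=(nh_0)^{-\gamma}$. For $j=1,\dots,s$, consider the observations with $X_i\in[x+2jh_0,x+(2j+1)h_0]$, and select the one with the smallest $|X_i-\phi(Z_i)|$. For fixed $t$ and large $n$, the probability that none has distance at most $t/(nh_0)$ is at most $e^{-t/C}$.

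The selected responses therefore equal $H(X_i)+O_P\{(nh_0)^{-\gamma}\}$. Interpolate them by a polynomial of degree $s-1$ and evaluate it at $x$. The nodes are $h_0$-separated and within $O(h_0)$ of $x$, so the Lagrange coefficients are bounded. By Taylor's theorem the error is $O_P\{h_0^s+(nh_0)^{-\gamma}\}$. $\square$

PROOF OF THEOREM 5. For $\gamma<1/2$ and $\gamma\ge3/2$, the submodels in the proof of Theorem 4 change $g$ only by a constant. The bounds therefore hold for the oracle.

In the other cases, the oracle subtracts the known function from the responses and applies (2.1) and (2.2) with $g$ restricted to constants. The proof of Theorem 1 is unchanged, and the supremum in (3.1) becomes

$$
R_n^o=\int\frac{\{K_h(u-x)-\rho_1(u)\}^2}{J_n(u)}\,du,\qquad J_n(u)=\int\frac{\rho(u,z)}{\sigma_n^2(u,z)}\,dz\ge\frac1C .
$$

For $\gamma>1/2$ we have $J_n\ge\ell^{1-2\gamma}/C$ on $I$. If $\gamma\le1$, it follows that $R_n^o\le C\ell^{2\gamma-1}/h+C=o(R_n^*)$. If $\gamma>1$, then $I=[0,1]$ and $R_n^o\le C\ell^{2\gamma-1}/h\to0$.

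For $\gamma=1/2$ the oracle takes $\tau=n^{-1/2}$, which A(v) permits. Uniformly in $|u-x|\le h$,

$$
J_n(u)\ge\{1-o(1)\}\,2c(x)\log(1/\tau)=\{1-o(1)\}\,c(x)\log n .
$$

Since $\log n\sim(2s+1)\log(1/h)$, the stated ratio follows.

For the last assertion, apply Lemma 4 to the responses with the known function removed, and subtract their sample mean. $\square$

PROOF OF THEOREM 6. If $d\le s$, Condition B(i)–(iii) holds and the second term in (4.1) is the larger. Theorems 3 and 4 then give the result. Suppose that $d>s$.

For the upper bound, put $z_0=\phi^{-1}(x)$ and $H=f+g\circ\phi^{-1}$. Then

$$
f(x)=H(x)-\{g(z_0)-Eg(Z)\}-EY .
$$

Since $g\circ\phi^{-1}$ is Lipschitz, Lemma 4 applies to $H$ with $Y_i'=Y_i$. The function $\sigma^2$ is also a continuous positive multiple of $|z-\phi^{-1}(u)|^{2\gamma}$. Theorem 3, with the two covariates interchanged, therefore estimates the middle term at rate $n^{-d/(2d+2-2\gamma)}$. The sample mean estimates $EY$ at rate $n^{-1/2}$.

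For the lower bound, $\mathcal M(L)$ contains the corresponding class in which both components have $d$ derivatives. By (3.6), the second term in (4.1) is a lower bound.

For the first term, compare the regression functions $0$ and $\vartheta h_0^sF\{(u-x)/h_0\}$. Here $h_0$ is as in Lemma 4, $F\in C_c^\infty$, $F(0)=1$, and $\vartheta>0$ is small. Both functions lie in $\mathcal M(L)$, and their centered first components at $x$ differ by $\{1+o(1)\}\vartheta h_0^s$. The squared Hellinger distance for one observation is at most

$$
Ch_0\int_{\mathbb R}\min\{1,\vartheta^2h_0^{2s}|y|^{-2\gamma}\}\,dy\le Ch_0(\vartheta h_0^s)^{1/\gamma}=C\vartheta^{1/\gamma}/n .
$$

The two-point bound completes the proof. $\square$
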